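# Worst-case scheduling speed for LPV state-space models of frozen-minimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen-equivalent Linear Parameter-Varying (LPV) models that are frozen-minimal and quadratically stable are known to have close outputs under slow scheduling. How slow it must be depends on their state bases. We ask what speed the best choice of bases can guarantee. The plants are contractive LPV systems of any state dimension on $[0,1]^d$, with uniformly bounded and uniformly Lipschitz matrices, frozen McMillan degree $n$, and at least $n+1$ inputs and outputs. Let $\delta_n(\varepsilon)$ be the supremum of the scheduling speeds at which every such plant is within $\varepsilon$ of an $n$-state LPV model with static scheduling dependence. This speed is of order $\varepsilon$ if $d=1$ or $n=1$. For $n=2$ it is of order $\varepsilon^3$ if $d=2$, of order $\varepsilon^6$ if $d=3$, and equal to $\exp(-\Theta(\varepsilon^{-d}))$ if $d\ge4$. Linear interpolation of local models attains these rates. For $n\ge3$, $d\ge9$ and at least $2n+1$ inputs and outputs, $\delta_n(\varepsilon)$ is positive but has no positive computable lower bound.

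## 1. INTRODUCTION

Local identification of an LPV system has three steps. One estimates minimal time-invariant models at fixed values of the scheduling variable, selects a state basis for each, and interpolates their matrices. The second step is delicate. A basis change that depends on the scheduling variable alters the global behavior (Tóth et al., 2007), and the local models alone do not reveal the correct bases (Zhang and Ljung, 2015; Zhang et al., 2020). Proposed remedies include balancing (Lovera and Mercère, 2007) and alignment by orthogonal transformations (Amsallem and Farhat, 2011).

Alkhoury, Petreczky and Mercère (2017) bounded the damage done by a wrong choice. For two frozen-equivalent, frozen-minimal and quadratically stable models, their error bound is proportional to the mismatch between the bases at consecutive scheduling values. It is therefore linear in the scheduling speed when the basis change is Lipschitz. Their Theorem 3 gives, for each tolerance, a sufficient speed that depends on the two models. They propose using the bound as a criterion in the search for a good basis.

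In this paper, we determine how much any such search can achieve. We assume that the plant is contractive and Lipschitz and that its frozen transfer functions have degree $n$. We do not assume that the plant itself has $n$ states, which frozen experiments cannot verify. We then ask how slow the scheduling must be, in the worst case, for the *best* $n$-state model to have error at most $\varepsilon$. With $d$ scheduling variables and at least $n+1$ inputs and outputs, the answers are as follows.

1. For $d=1$ or $n=1$, a speed of order $\varepsilon$ is necessary and sufficient.
2. For $n=2$, the necessary and sufficient speed is of order $\varepsilon^3$ for $d=2$ and $\varepsilon^6$ for $d=3$. It is $\exp(-\Theta(\varepsilon^{-d}))$ for $d\ge4$.
3. For $n\ge3$ and $d\ge4$, exponentially slow scheduling is again necessary. For $d\ge9$ and at least $2n+1$ inputs and outputs, no positive computable function of $\varepsilon$ is a sufficient speed.
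4. For $n=2$ and $d\ge2$, if the model must be continuous and exactly frozen-equivalent to the plant, then below a fixed tolerance no speed suffices for all plants.

The obstruction is topological, but it differs from the non-existence of continuous canonical forms (Hazewinkel, 1977). Our scheduling set is a cube, so continuous minimal realizations always exist. The question is how fast they must vary.

We borrow several ideas from quantitative topology. Maps with prescribed degrees on cells, and small primitives of cochains, are used by Chambers et al. (2018). Freedman and Krushkal (2014) obtain exponential bounds for embeddings from repeated doubling and linear algebra. They also present the passage from undecidability to non-recursive bounds that we follow. The undecidable problem we use is due to Čadek et al. (2014). We know of no earlier bounds of this kind for LPV models.

**Outline of the paper.** Section 2 defines the admissible speed, and Section 3 states the theorems. Section 4 describes the plant behind the negative results, and Section 5 lists open cases. All proofs are in the Appendix.

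## 2. Problem formulation

Fix integers $d,n\ge1$ and $m\ge n+1$, and a number $\alpha\in(0,1)$. Let $\mathbb P=[0,1]^d$.

**Notation 1.** Scheduling signals are written $p$, and points of $\mathbb P$ are written $q,r$. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,K$ denote positive constants that depend only on $d,n,m,\alpha$ and may change from line to line.

**Definition 1 (LPV models).** An LPV model $\Sigma=(A,B,C)$ consists of continuous real matrix functions on $\mathbb P$ and the equations
$$x(t+1)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t),$$
with $x(0)=0$ and $u(t),y(t)\in\mathbb R^m$. We write $y=Y_\Sigma(u,p)$.

The *frozen transfer function* at $q$ is $C(q)(zI-A(q))^{-1}B(q)$. Two models are *frozen-equivalent* if these functions agree for all $q$. A model is *frozen-minimal* if every triple $(A(q),B(q),C(q))$ is minimal. It is *quadratically stable* if $A(q)^\top PA(q)\prec P$ for some $P\succ0$ and all $q$.

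**Definition 2 (Plants of frozen order $n$).** The class $\mathcal C_n$ consists of the LPV models, of any state dimension, such that

- $\|A\|\le\alpha$, $\|B\|\le1$ and $\|C\|\le1$ on $\mathbb P$;
- $A$, $B$ and $C$ are 1-Lipschitz;
- every frozen transfer function has McMillan degree exactly $n$.

**Definition 3 (Admissible speed).** Let $E_\delta(\Sigma,\hat\Sigma)$ be the supremum of $|Y_\Sigma(u,p)(t)-Y_{\hat\Sigma}(u,p)(t)|$ over all $t$ and all signals with $\sup_s|u(s)|\le1$ and $\sup_s|p(s+1)-p(s)|\le\delta$. Define
$$\delta_n(\varepsilon)=\sup\{\delta\in[0,1]:\ \text{each }\Sigma\in\mathcal C_n\text{ has an }n\text{-state model }\hat\Sigma\text{ with }E_\delta(\Sigma,\hat\Sigma)\le\varepsilon\}.$$

The model $\hat\Sigma$ may depend on $\varepsilon$, on $\delta$ and on the whole plant, and it need not be frozen-equivalent to $\Sigma$. An upper bound on $\delta_n$ therefore applies to every identification method that returns $n$ states.

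**Definition 4 (Interpolated models).** An *interpolated model* of $\Sigma$ is obtained by triangulating $\mathbb P$, choosing a minimal realization of the frozen transfer function at each vertex, and extending the matrices linearly over each simplex.

**Remark 1.** Alkhoury et al. (2017) assume that the plant is frozen-minimal. Its own basis is then the best one, with error zero. Definition 2 drops this assumption but keeps the same kind of frozen data: by Lemma 1 below, the frozen transfer functions of each plant are realized by a model that satisfies all their hypotheses.

## 3. Main results

### 3.1 Preliminaries

For $\Sigma\in\mathcal C_n$ put $g_j=CA^jB$ and $\beta=(1+\alpha)/2$. On $\ell_2(\mathbb N,\mathbb R^m)$ consider the weighted Hankel operator
$$\mathcal H(q)=\big(\beta^{-j-l}g_{j+l}(q)\big)_{j,l\ge0}.$$
It has rank $n$ and depends only on the frozen transfer function. Let $S$ be the backward shift, and let $J$ embed $\mathbb R^m$ as the zeroth block.

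**Lemma 1.** *There is a continuous factorization $\mathcal H(q)=O(q)R(q)$ with $O(q)^\top O(q)=I_n$, $\|R(q)\|_F\le K$ and*
$$\min_{U\in SO(n)}\|R(q)-UR(r)\|_F\le K|q-r|.\tag{1}$$
*The model*
$$(\beta O^\top SO,\ RJ,\ J^\top O)\tag{2}$$
*is frozen-minimal, quadratically stable and frozen-equivalent to $\Sigma$.*

Appendix A.1 contains the proof. By (1), any two local models can be aligned well. The next lemma shows that it suffices to align all neighboring pairs at once.

**Lemma 2.** *Suppose that a function $U$ from $\mathbb P$ to the orthogonal $n\times n$ matrices, not necessarily continuous, satisfies*
$$\|U(q)R(q)-U(r)R(r)\|_F\le\varepsilon\quad\text{whenever }|q-r|\le3\delta.\tag{3}$$
*Then some quadratically stable interpolated model has $E_\delta\le K(\varepsilon+\delta)$. Moreover, $\delta_n(\varepsilon)>0$ for every $\varepsilon>0$.*

This is proved in Appendix A.2.

### 3.2 Bounds on the admissible speed

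**Theorem 1 (Second-order models).** *Let $n=2$ and $m\ge3$. For all sufficiently small $\varepsilon>0$,*
$$\begin{aligned}
c\,\varepsilon^3&\le\delta_2(\varepsilon)\le K\varepsilon^3&&\text{if }d=2,\\
c\,\varepsilon^6&\le\delta_2(\varepsilon)\le K\varepsilon^6&&\text{if }d=3,\\
\exp(-K\varepsilon^{-d})&\le\delta_2(\varepsilon)\le\exp(-c\,\varepsilon^{-d})&&\text{if }d\ge4.
\end{aligned}$$
*The speeds on the left are attained by quadratically stable interpolated models.*

The two sides are proved in Appendices A.3 and A.4.

**Theorem 2 (Higher-order models).** *Let $n\ge3$.*

*(a) If $d\ge4$ and $m\ge n+1$, then $\delta_n(\varepsilon)\le\exp(-c\,\varepsilon^{-d})$ for all sufficiently small $\varepsilon>0$.*

*(b) If $d\ge9$ and $m\ge2n+1$, then no algorithm returns, for every rational $\varepsilon>0$, a rational $\delta$ with $0<\delta\le\delta_n(\varepsilon)$.*

See Appendix A.5. Part (b) implies that for every computable sequence of positive integers $F(j)$, we have $\delta_n(1/j)<1/F(j)$ for infinitely many $j$.

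### 3.3 Special cases

In two cases the linear relation between speed and error holds uniformly, however ill-conditioned the local models are.

**Theorem 3 (One scheduling variable or one state).** *If $d=1$ or $n=1$, and $m\ge n+1$, then $c\varepsilon\le\delta_n(\varepsilon)\le4\varepsilon$ for $0<\varepsilon\le1$. The speed on the left is attained by quadratically stable interpolated models.*

An interpolated model is only required to reproduce the frozen transfer functions at the vertices. This freedom is essential.

**Theorem 4 (Exact frozen equivalence).** *Let $n=2$, $d\ge2$ and $m\ge3$. There is $\varepsilon_0>0$ such that, for every $\delta>0$, some $\Sigma\in\mathcal C_2$ satisfies $E_\delta(\Sigma,\hat\Sigma)>\varepsilon_0$ for every two-state LPV model $\hat\Sigma$ that is frozen-equivalent to $\Sigma$.*

The proofs are in Appendices A.6 and A.7.

### 3.4 Discussion: scope of the bounds

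1. *Stability does not help.* All plants in our negative results have $A=0$. Stability alone does not control the error between frozen-minimal models either. The scalar models $(0,1,1)$ and $(0,e^{q},e^{-q})$ are frozen-equivalent but have different outputs, so Theorem 4 of Alkhoury et al. (2017) needs a further hypothesis.
2. *The bounds also compare local methods.* The plants constructed for Theorems 1, 2 and 4 have output exactly $\sum_jg_j(p(t))u(t-1-j)$. This is the model obtained by scheduling the frozen impulse response. These theorems thus limit how closely a minimal-order state-space model can follow that local model.
3. *The bounds are worst-case.* The hard plants depend on the tolerance or the speed, and they have several inputs and outputs. In Theorems 1, 2 and 4, their $n$-th Hankel singular value is very small on part of $\mathbb P$.

## 4. Illustrative example

For a matrix function $H$ let $\Sigma_H=(0,I,H)$, so that $y(t)=H(p(t))u(t-1)$. This plant belongs to $\mathcal C_n$ if $H$ is 1-Lipschitz, $\|H\|\le1$ and $H$ has constant rank $n$.

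Take $H=[v]_\times$, the matrix of the cross product with a nowhere vanishing field $v:\mathbb P\to\mathbb R^3$:
$$y(t)=v(p(t))\times u(t-1).$$
This plant has three states and frozen order two. The output matrix of an accurate two-state model supplies a basis of the plane $v(q)^\perp$ wherever $|v(q)|>\varepsilon$.

Let $d=2$, and divide the central part of $\mathbb P$ into squares of side about $\varepsilon$. On each square, let $|v|$ be a large multiple of $\varepsilon$ and let $v/|v|$ cover the sphere once. On the boundary of $\mathbb P$, let $v$ have constant direction and length of order one. The Lipschitz bound allows this.

Each square forces the basis to make two turns along the boundary of $\mathbb P$, which gives about $\varepsilon^{-2}$ turns in total. A scheduling signal can travel round the boundary in $4/\delta$ steps, and accuracy allows a rotation of only $O(\varepsilon)$ per step. Hence $\delta=O(\varepsilon^3)$.

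For $d\ge3$, a model is unconstrained in tunnels where $v$ is tiny, but it must still wind around them. For $d=3$ we collect the turns of about $\varepsilon^{-3}$ squares around one tunnel and coil that tunnel about $\varepsilon^{-2}$ times. For $d\ge4$ we couple about $\varepsilon^{-d}$ closed tunnels so that each doubles the winding of its predecessor.

## 5. CONCLUSIONS

For contractive Lipschitz plants with enough inputs and outputs, we found the worst-case scheduling speed that the best model of frozen-minimal order tolerates when $n\le2$ or $d=1$. Already for $n=2$ and $d=4$, no choice of bases gives an error bound that is polynomial in the speed and uniform over these plants.

For $n\ge3$, the rates for $d=2,3$ remain open, as does the least $d$ at which computable bounds fail. It would also be useful to know how the admissible speed improves with each additional state.

## Appendix A. PROOFS

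We write $D$ for the coboundary operator. Thus if $k$ is a function on oriented edges, $Dk(Q)$ is its sum around the 2-cell $Q$. On a cube, every integer 2-cocycle equals $Dk$ for an integer $k$, and every vector bundle is trivial. In dimension three, a 2-cochain is a flow on the dual graph, and it is a cocycle exactly when the flow is conserved at every 3-cell.

We also use the homotopy extension property and three standard facts.

- **(F1)** (Hopf.) A map from a 2-complex to $S^2$ is null-homotopic if it pulls the fundamental integer cohomology class back to zero.
- **(F2)** (The Euler number of $TS^2$ is 2.) If $\nu:S^2\to S^2$ has degree $j$, the plane bundle $\nu^\perp$ has Euler number $2j$. In particular, suppose $\nu$ maps a square to $S^2$ with degree $j$ and equals $e_3$ on the boundary. Then every continuous nowhere vanishing field $s\perp\nu$ makes $2j$ turns along the boundary, for a fixed orientation of $e_3^\perp$.
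- **(F3)** A continuous map from a compact subset of $\mathbb R^d$ to $S^2$ that is Lipschitz on a closed subset agrees there with a Lipschitz map to $S^2$. To see this, extend the restriction to a Lipschitz map into $\mathbb R^3$, approximate the remainder by a Lipschitz map vanishing on the subset, add the two, and normalize.

### A.1 Proof of Lemma 1

We have $\|g_j\|\le\alpha^j$, and $g_j$ has Lipschitz constant at most $2\alpha^j+j\alpha^{j-1}$. Since $\alpha<\beta$, the function $\mathcal H$ is bounded by $K$ and $K$-Lipschitz in $\|\cdot\|_F$. Its ranges form a rank-$n$ bundle over $\mathbb P$. Let $O$ be a continuous orthonormal frame of this bundle, and put $R=O^\top\mathcal H$.

Any two factorizations with orthonormal $O,O'$ satisfy the Procrustes inequality
$$\min_{U^\top U=I}\|R-UR'\|_F\le\|OR-O'R'\|_F.\tag{A.1}$$
Indeed, the square of the right side is $\|R\|_F^2+\|R'\|_F^2-2\langle R,O^\top O'R'\rangle$. The matrix $O^\top O'$ is a contraction, and a linear functional on contractions attains its maximum at an orthogonal matrix.

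For $R(q)$ and $R(r)$, a minimizer satisfies $\|(I-U)R(r)\|_F\le2\|R(q)-R(r)\|_F$. As $R$ is continuous with full row rank on a compact set, $\det U=1$ whenever $q$ and $r$ are close enough. For general $q,r$, subdivide the segment between them and compose the rotations. This gives (1).

Write (2) as $(\hat A,\hat B,\hat C)$. The Hankel identity $S\mathcal H=\mathcal HS^\top$ yields
$$\hat AR=\beta RS^\top,\qquad\hat B=RJ,\qquad\hat CR=J^\top\mathcal H,\qquad\|\hat A\|\le\beta,\qquad\|\hat C\|\le1.\tag{A.2}$$
Hence $\hat C\hat A^j\hat B=\beta^jJ^\top\mathcal H(S^\top)^jJ=g_j$. This realization has $n$ states, so it is minimal. It is quadratically stable with $P=I$. ∎

### A.2 Proof of Lemma 2

Triangulate $\mathbb P$ with simplices of diameter at most $\delta$, and let $\lambda_j$ be the barycentric coordinate of the vertex $j$. At $j$, apply (2) to the factors $O(j)U(j)^\top$ and $R_j=U(j)R(j)$. The relations (A.2) hold for these factors.

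Let $(\hat A,\hat B,\hat C)$ be the interpolated model, so that $\|\hat A\|\le\beta$, and put $\bar R=\sum_j\lambda_jR_j$. By (3), $\|\bar R(q)-R_j\|\le\varepsilon$ if $\lambda_j(q)>0$, and $\|\bar R(q)-\bar R(r)\|\le\varepsilon$ if $|q-r|\le\delta$. Averaging (A.2) gives
$$\|\hat A\bar R-\beta\bar RS^\top\|\le\varepsilon,\qquad\hat B=\bar RJ,\qquad\|\hat C\bar R-J^\top\mathcal H\|\le\varepsilon+K\delta.$$

Let $w(t)=(\beta^ju(t-1-j))_{j\ge0}$, with $u=0$ at negative times. Then $\|w(t)\|\le K$ and $w(t+1)=\beta S^\top w(t)+Ju(t)$. Let a subscript $t$ denote evaluation at $p(t)$. The error $e(t)=\hat x(t)-\bar R_tw(t)$ starts at zero and obeys
$$e(t+1)=\hat A_te(t)+(\hat A_t\bar R_t-\beta\bar R_tS^\top)w(t)+(\bar R_t-\bar R_{t+1})w(t+1).$$
Thus $|e(t)|\le K\varepsilon$, and $\hat y(t)$ is within $K(\varepsilon+\delta)$ of
$$J^\top\mathcal H_tw(t)=\sum_jg_j(p(t))u(t-1-j).$$

In the output of the plant, the coefficient of $u(t-1-j)$ is $C_tA_{t-1}\cdots A_{t-j}B_{t-1-j}$. It differs from $g_j(p(t))$ by at most $(j+1)(j\alpha^{j-1}+\alpha^j)\delta$. Summing over $j$ proves the first claim.

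The functions $\mathcal H$ of all plants in $\mathcal C_n$ are uniformly Lipschitz. Their blocks decay uniformly, so their values lie in one compact set. By the Arzelà–Ascoli theorem, finitely many of them form an $\varepsilon$-net.

Given a plant, let $R'$ be the continuous factor of a nearest member of the net. By (A.1), choose $U$ with $\|UR-R'\|_F\le\varepsilon$ everywhere. The finitely many $R'$ are uniformly continuous, so (3) holds with $3\varepsilon$ and some $\delta\in(0,\varepsilon]$ independent of the plant. Rescaling $\varepsilon$ gives $\delta_n(\varepsilon)>0$. ∎

### A.3 Proof of Theorem 1: sufficient speed

Divide $\mathbb P$ into $N^d$ equal cubes, and divide each cube into $d!$ simplices in the standard way. Put $\kappa=KN$ for $d=2$, $\kappa=KN^4$ for $d=3$, and $\kappa=\exp(KN^d)$ for $d\ge4$.

**Lemma 3.** *Let $k$ be an integer 1-cochain with $|Dk|\le1$ on a set $\mathcal T$ of triangles. There is an integer 1-cochain $k'$ with $Dk'=Dk$ on $\mathcal T$ and $|k'|\le\kappa$.*

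*Proof.* Every integer 2-cocycle $\omega$ has an integer primitive bounded by $KN\max|\omega|$ (compare Chambers et al., 2018, Lemma 3.1). To see this, join the origin to each vertex by changing the coordinates in order. An edge and the paths to its two ends form a loop. The two paths stay within a bounded number of steps of each other, so the loop bounds a chain of at most $KN$ triangles. Evaluating $\omega$ on this chain defines the primitive.

For $d=2$, apply this to the cochain that equals $Dk$ on $\mathcal T$ and zero elsewhere.

For $d=3$, choose an integer cocycle $\omega$ that agrees with $Dk$ on $\mathcal T$ and minimizes $\sum|\omega|$. View it as a flow on the dual graph, with one extra vertex for the exterior. By minimality, its part outside $\mathcal T$ contains no directed cycle. That part therefore splits into paths from sources to sinks, with total supply at most $|\mathcal T|\le KN^3$. So $|\omega|\le KN^3$, and a primitive is bounded by $KN^4$.

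For $d\ge4$, the conditions on $k'$ form a linear system with at most $KN^d$ unknowns and three entries $\pm1$ in each row. It has an integer solution. Take a maximal nonsingular submatrix, of size $s$ and determinant $\Delta$. By Hadamard's inequality, $\Delta$ and its cofactors are at most $3^{s/2}$ in absolute value. Changing the unknowns outside this submatrix by multiples of $\Delta$ keeps the remaining unknowns integral. Reduce the former modulo $\Delta$. Cramer's rule then bounds the latter by $4s\,3^s\le\kappa$. ∎

Now let $n=2$. Combine the two rows of $R/K$ into the real and imaginary parts of a vector $\psi$ in a complex Hilbert space. Rotations act as unit scalars. By Lemma 1, $\psi$ is continuous, $\|\psi\|\le1$, and
$$\min_\theta\|\psi(q)-e^{\mathrm i\theta}\psi(r)\|\le|q-r|.\tag{A.3}$$
Take $N=\lceil10\sqrt d/\varepsilon\rceil$, so that simplices have diameter at most $\varepsilon/10$. Call a vertex $j$ *active* if $\|\psi(j)\|\ge\varepsilon$. Call a simplex active if all its vertices are.

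**1) Step one: local phases.** For active $j$, let $\Omega_j=\{q\in\mathbb P:|q-j|\le\varepsilon/10\}$ and $\zeta_j(q)=\langle\psi(q),\psi(j)\rangle/\|\psi(j)\|$. On the convex set $\Omega_j$, (A.3) gives
$$|\zeta_j|\ge0.9\|\psi(j)\|,\qquad\|\psi\|\le1.1\|\psi(j)\|.$$
Let $\varphi_j$ be a continuous argument of $\zeta_j$ on $\Omega_j$.

Neither $e^{-\mathrm i\varphi_j}\psi$ nor $e^{\mathrm i(\varphi_l-\varphi_j)}$ changes when $\psi(q)$ is multiplied by a unit scalar. To compare their values at $q$ and $r$, we may therefore assume $\|\psi(q)-\psi(r)\|\le|q-r|$. The inequality $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$ then shows that:

- $e^{-\mathrm i\varphi_j}\psi$ is 4-Lipschitz on $\Omega_j$;
- $e^{\mathrm i(\varphi_l-\varphi_j)}$, and hence its continuous argument $\varphi_l-\varphi_j$, is $5/\varepsilon$-Lipschitz on $\Omega_j\cap\Omega_l$.

In particular, $\varphi_l-\varphi_j$ varies by at most 1 on that set.

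**2) Step two: gluing.** On active edges choose integers $k(j,l)=-k(l,j)$ with
$$|\varphi_l-\varphi_j-2\pi k(j,l)|\le\pi+1,$$
and put $k=0$ on the other edges. On an active triangle, $2\pi|Dk|\le3(\pi+1)<4\pi$, so $|Dk|\le1$. Take $k'$ from Lemma 3 and set
$$f_{jl}=\varphi_l-\varphi_j-2\pi(k-k')(j,l),\qquad f_{jj}=0.$$
On active simplices, $|f_{jl}|\le K\kappa$ and $f_{jj'}+f_{j'l}=f_{jl}$.

On an active simplex with a vertex $j$, define $\theta=\varphi_j+\sum_l\lambda_lf_{jl}$. Replacing $j$ by $j'$ changes $\theta$ by $2\pi(k-k')(j,j')$. Thus $\psi'=e^{-\mathrm i\theta}\psi$ is well defined and continuous on the union of the active simplices. The $\lambda_l$ are $KN$-Lipschitz, so by step one $\psi'$ is $KN\kappa$-Lipschitz on each active simplex. Elsewhere put $\psi'=\psi$.

**3) Step three: the speed.** Let $\delta=c\varepsilon/(N\kappa)$ and $|q-r|\le3\delta$. If the segment from $q$ to $r$ lies in the union of the active simplices, then $\|\psi'(q)-\psi'(r)\|\le\varepsilon$. Otherwise the segment passes within $\varepsilon/10$ of an inactive vertex, and (A.3) gives $\|\psi'(q)\|,\|\psi'(r)\|\le2\varepsilon$.

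So (3) holds with $K\varepsilon$ in place of $\varepsilon$. Lemma 2 and a rescaling of $\varepsilon$ give the three left-hand inequalities. ∎

### A.4 Proof of Theorem 1: necessary speed

Here and below, unused inputs and outputs are padded with zeros. Suppose $E_\delta(\Sigma_H,\hat\Sigma)\le\varepsilon$. The response at time 1 to an impulse at time 0 gives
$$\|\hat C(q)\hat B(r)-H(q)\|\le\varepsilon\quad\text{whenever }|q-r|\le\delta.\tag{A.4}$$

Use the cubical grid of mesh $h=1/N$. A *configuration* $(X,k,\gamma)$ consists of

- a subcomplex $X$ made of all edges and some squares;
- an integer 1-cochain $k$ with $|Dk|\le1$ on the squares of $X$;
- a closed edge path $\gamma$ of length at most 4, with $k(\gamma)\ne0$, that *bounds in $X$*. This means that $\xi(\gamma)=0$ for every real 1-cochain $\xi$ with $D\xi=0$ on the squares of $X$.

For $d\le3$, let $W$ be the union of the closed $d$-cubes that contain a square with $Dk\ne0$. For $d\ge4$, let $W=\mathbb P$.

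**1) Step one: the plant.**

**Lemma 4.** *For every configuration there is a 1-Lipschitz field $v:\mathbb P\to\mathbb R^3$ with $0<|v|\le1$ such that:*

- *$|v(q)|\ge c\,(h+\operatorname{dist}(q,W))$ on $X$;*
- *$v/|v|$ equals $e_3$ on all edges and has degree $Dk(Q)$ on each square $Q$ of $X$.*

*Proof.* Fix a Lipschitz map of degree one from a square to $S^2$ that equals $e_3$ on the boundary. Put $\nu_0=e_3$ on all edges. On each square $Q$ of $X$, use a rescaled copy of the fixed map, its mirror image, or the constant $e_3$, according to the value of $Dk(Q)$. Then $\nu_0$ is $K/h$-Lipschitz on $X$.

We extend $\nu_0$ to $\mathbb P$. For $d\le3$, give each remaining square the degree $Dk(Q)$, using the constant map when this is zero. The boundary of each 3-cube has degree $DDk=0$, so the map extends over the cube. We take it constant on the cubes not contained in $W$. For $d\ge4$, the class of $\nu_0$ in $H^2(X;\mathbb Z)$ is $[Dk]=0$, so $\nu_0$ extends by (F1). In both cases, (F3) lets us take the extension Lipschitz, with some uncontrolled constant.

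Let $\rho:\mathbb P\to\mathbb P$ act on each coordinate by collapsing the $h/4$-neighborhood of every grid value to that value, with slope 2 in between. It maps each cell to itself with degree one. It also maps $X^+$, the open $h/4$-neighborhood of $X$ in the maximum norm, into $X$. Put $\nu=\nu_0\circ\rho$ and
$$a(q)=\min\{\operatorname{dist}(q,W\setminus X^+),\ h+\operatorname{dist}(q,W)\},$$
where the distance to the empty set is infinite. Then $a$ is 1-Lipschitz, and $a(q)\ge(h+\operatorname{dist}(q,W))/5$ on $X$.

We have $a\|\nabla\nu\|\le K$ almost everywhere, for the following reasons.

- Outside $W$, the map $\nu$ is constant.
- On $W\setminus X^+$, we have $a=0$.
- On $W\cap X^+$, we have $a\le h$ and $\|\nabla\nu\|\le K/h$.

So $a\nu$ is $K$-Lipschitz. Take $v=c(a+\eta)\nu$, where $0<\eta\le1$ and $\eta\operatorname{Lip}(\nu)\le1$. ∎

The plant $\Sigma_{[v]_\times}$ belongs to $\mathcal C_2$. Moreover:

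$(\ast)$ *Every continuous nowhere vanishing field $s\perp v$ on $X$ makes $2k(\gamma)$ turns along $\gamma$.*

Indeed, let $\theta(e)$ be the increment of the argument of $s$ in $e_3^\perp$ along the edge $e$. By (F2), $D(\theta-4\pi k)=0$ on the squares of $X$. Since $\gamma$ bounds in $X$, we get $\theta(\gamma)=4\pi k(\gamma)$.

**2) Step two: counting turns.**

**Lemma 5.** *Let $0<\delta\le\varepsilon\le b/8$, where $b\le\min_\gamma|v|$. Suppose a two-state model has $E_\delta(\Sigma_{[v]_\times},\hat\Sigma)\le\varepsilon$. Suppose also that $\varepsilon<\min_X|v|$, or that the model is frozen-equivalent to the plant. Then*
$$\delta\le\frac{K\varepsilon}{b\,|k(\gamma)|}.$$

*Proof.* Let $\Pi(q)$ be the orthogonal projection onto $v(q)^\perp$, and put $\Phi=\Pi\hat C$. On $v^\perp$, the map $[v]_\times$ is $|v|$ times a rotation. Under either hypothesis, $\Phi\hat B$ is therefore invertible on $v^\perp$ at all points of $X$. So $\Phi:\mathbb R^2\to v^\perp$ is invertible on $X$, and $(\ast)$ applies to $s=\Phi e_1$.

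Let $q,r\in\gamma$ with $|q-r|\le\delta$, and restrict $\hat B(r)$ to $e_3^\perp$. By (A.4),
$$\|(\Phi(q)-\Phi(r))\hat B(r)\|\le2\varepsilon+\delta,\qquad\|(\Phi(r)\hat B(r))^{-1}\|\le(b-\varepsilon)^{-1}.$$
Hence $\|\Phi(q)\Phi(r)^{-1}-I\|\le4\varepsilon/b\le1/2$. Along an arc of length at most $\delta$, the argument of $s$ thus changes by at most $\arcsin(4\varepsilon/b)$. The path $\gamma$ splits into at most $5/\delta$ such arcs. ∎

Let $N$ be a multiple of 20, of order $1/\varepsilon$, chosen so that $\min_X|v|\ge8\varepsilon$ in Lemma 4. The remaining steps construct configurations with
$$\begin{array}{lll}
d=2:&|k(\gamma)|\ge cN^2,&\min_\gamma|v|\ge c;\\
d=3:&|k(\gamma)|\ge cN^5,&\min_\gamma|v|\ge c;\\
d\ge4:&|k(\gamma)|\ge2^{cN^d},&\min_\gamma|v|\ge c/N.
\end{array}$$
For $\delta<\delta_2(\varepsilon)$, apply Lemma 5 to $\min(\delta,\varepsilon)$. The resulting bounds are smaller than $\varepsilon$ when $\varepsilon$ is small, so they hold for $\delta$ itself. They are the three right-hand inequalities of the theorem.

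**3) Step three: $d=2$.** Let $X$ contain all squares. Choose $k$ with $Dk=1$ on the squares of $[1/4,3/4]^2$ and $Dk=0$ on the others. Take $\gamma=\partial\mathbb P$. Then $k(\gamma)=N^2/4$ and $\operatorname{dist}(\gamma,W)=1/4$.

**4) Step four: $d=3$.** Put $M=N/20$. Rescale $\mathbb P$ to $[-10M,10M]^3$, with coordinates $x,y,z$, and identify the unit cubes with their centers. Let $\gamma$ be the boundary of the rectangle
$$Z=[0,5M]\times[-5M,5M]\times\{0\}.$$

*The coil.* For $1\le j,l\le M$, the cubes with $y=2l-\frac12$ and $\max(|x|,|z|)=M+2j-\frac12$ form a ring in the dual graph. Delete the edge of this ring that crosses $z=0$ at negative $x$. What remains is a path from height $-\frac12$ to height $\frac12$ that crosses $Z$ once, upwards.

Order the pairs $(j,l)$ so that consecutive pairs are adjacent, going through $l=1,\dots,M$ in turn. Join the end of each path to the start of the next through the two cubes at heights $\pm\frac12$ midway between them. This gives a simple dual path $\Gamma$ that crosses $Z$ exactly $M^2$ times, always upwards.

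*The collector.* Index the cubes of the box $[-7M,-6M]\times[0,M]^2$ by $(i_1,i_2,i_3)\in\{1,\dots,M\}^3$. Split them into
$$V_+=\{i_1=1\}\cup\{i_2\text{ even},\ i_1<M\},\qquad V_-=\{i_1=M\}\cup\{i_2\text{ odd},\ i_1>1\}.$$
Both sets are connected, and at least $M(M-1)(M-2)$ dual edges join one to the other.

Choose a spanning tree in each set. Connect the start of $\Gamma$ to $V_-$ and its end to $V_+$ by two disjoint dual paths in $\{x\le-M\}$ that otherwise avoid $\Gamma$ and the box. These paths can leave the coil through the free layers $y=\frac12$ and $y=2M+\frac12$. The two spanning trees, the two paths and $\Gamma$ form one tree $T$.

*The configuration.* Each dual edge between $V_+$ and $V_-$ closes a unique cycle with $T$, and this cycle contains $\Gamma$. Orient these cycles along $\Gamma$. Their sum is an integer cocycle, which we write as $Dk$. Let $X$ contain all squares not crossed by $T$. Then $|Dk|\le1$ on $X$, and
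$$|k(\gamma)|=|Dk(Z)|\ge M^3(M-1)(M-2).$$
If $D\xi=0$ on $X$, then $D\xi$ is a conserved flow supported on a tree, so it vanishes. Hence $\gamma$ bounds in $X$. Finally, $W$ consists of cubes of $T$. These are at distance at least $M$ from $\gamma$, which is $1/20$ in the original scale.

**5) Step five: $d\ge4$.** List the grid points of $[0,1]^{d-3}$ along a simple edge path $y_1,y_2,\dots$. Call $[0,1]^3\times\{y_l\}$ *slice $l$*.

Divide $[0,1]^3$ into blocks of $20^3$ cubes. Choose a simple path of adjacent blocks with an even number of steps, at least $cN^3$. At the center of each block $\mathsf b$, fix a horizontal rectangle $Z_{\mathsf b}$ made of two squares. For adjacent blocks $\mathsf b,\mathsf b'$, there is a simple dual cycle in their union that crosses $Z_{\mathsf b}$ once and $Z_{\mathsf b'}$ twice, always upwards.

*The cycles.* Walk along the path of blocks forwards, then backwards, and so on, for $\lfloor(N+1)^{d-3}/2\rfloor$ traversals. The walk has $L\ge cN^d$ steps. To its $j$-th step, from $\mathsf b$ to $\mathsf b'$, assign such a cycle $\Gamma_j$. Place the cycles of the $l$-th traversal alternately in slices $2l-1$ and $2l$, beginning with $2l-1$. Then cycles in the same slice occupy disjoint pairs of blocks, and consecutive cycles lie in adjacent slices.

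*The complex.* Let $X$ contain the following squares:

- in each slice, all squares not crossed by a cycle of that slice;
- one square crossed by $\Gamma_1$;
- for each $j<L$, the squares of the cylinder $\partial Z_{\mathsf b'}\times e$, where step $j$ ends at $\mathsf b'$ and the edge $e$ joins the slices of $\Gamma_j$ and $\Gamma_{j+1}$.

*The cochain.* In each slice, choose an integer $k$ such that $Dk$ is the flow with current $2^{j-1}$ on each of its cycles $\Gamma_j$. The sums of $k$ around the two ends of the $j$-th cylinder are $2\cdot2^{j-1}$ and $2^j$. They are equal, so $k$ extends to the transverse edges of the cylinder with $Dk=0$ on its squares. Different cylinders share no transverse edge. Put $k=0$ on all remaining edges. Then $|Dk|\le1$ on $X$.

Let $\gamma$ be the boundary of a square $Q_L$ crossed by $\Gamma_L$, so that $|k(\gamma)|=2^{L-1}$. Suppose $D\xi=0$ on $X$. In each slice, $D\xi$ is a conserved flow supported on disjoint cycles, so it has a constant current $I_j$ on each $\Gamma_j$. The retained square gives $I_1=0$, and the cylinders give $I_{j+1}=2I_j$. Hence $\xi(\gamma)=\pm I_L=0$, and $\gamma$ bounds in $X$. ∎

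### A.5 Proof of Theorem 2

**Part (a).** Take $v$, $L$ and $Q_L$ from step five, and let $H=\operatorname{diag}([v]_\times,I_{n-2})$. Suppose an $n$-state model satisfies (A.4). As before, we may assume $\delta\le\varepsilon$.

Choose a triangulation that refines the grid, has simplices of diameter at most $\delta$, and has at most $K\delta^{-2}$ triangles in $Q_L$. Let $C,B$ be the linear interpolants of $\hat C,\hat B$. Then $\|C(q)B(r)-H(q)\|\le2\varepsilon$ for $q,r$ in a common simplex.

Split $C$ into row blocks $C_1,C_2$ and $B$ into column blocks $B_1,B_2$, following $H$. The matrix $C_2(q)B_2(r)$ is invertible for $q,r$ in a common simplex. So $\ker C_2$ is a plane bundle over $\mathbb P$. Choose a continuous frame $T(q):\mathbb R^2\to\ker C_2(q)$.

On $X$, the compression of $CB$ to $v^\perp\oplus\mathbb R^{n-2}$ is invertible. Hence $\Phi=\Pi C_1T:\mathbb R^2\to v^\perp$ is invertible there. By $(\ast)$, the field $\Phi e_1$ makes $\pm2^L$ turns along $\gamma$.

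We now bound this number. For each triangle $\tau\subset Q_L$, choose a point $r\in\tau$ and a vector $\xi\notin\operatorname{ran}B_2(r)$. With $F(q)=C_2(q)B_2(r)$, put
$$s_\tau(q)=\det F(q)\,\xi-B_2(r)\operatorname{adj}F(q)\,C_2(q)\xi.$$
This is a nowhere vanishing section of $\ker C_2$ over $\tau$, and it is polynomial of degree at most $n-2$. Let $x_\tau=T^{-1}s_\tau\in\mathbb R^2$. We use four observations.

- The increment of $\arg x_\tau$ around $\partial\tau$ is zero.
- On an edge shared by $\tau$ and $\tau'$, the two sections are parallel either everywhere or at no more than $2n$ points. So the increments of $\arg x_\tau$ and $\arg x_{\tau'}$ along it differ by at most $K$.
- On an edge of $\tau$ lying in $\gamma$, the projection $\Pi$ is constant. So $\Phi x_\tau=\Pi C_1s_\tau$ is polynomial of degree less than $n$, and its argument changes by at most $K$.
- On such an edge, $\arg(\Phi x_\tau)-\arg(\Phi e_1)-\operatorname{sign}(\det\Phi)\arg x_\tau$ has a continuous branch in $(-\pi,\pi)$. This holds because $\Phi$ maps half-planes to half-planes.

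Summing over all triangles, the first two observations bound the total increment of the $\arg x_\tau$ along $\gamma$ by $K\delta^{-2}$. The sign of $\det\Phi$ is constant on $\gamma$, so the last two give the same bound for $\arg(\Phi e_1)$. Thus $2^L\le K\delta^{-2}$, where $L\ge c\varepsilon^{-d}$.

**Part (b).** We use Theorem 1.1(a) of Čadek et al. (2014) in the following case. For a fixed triangulated 2-sphere $\mathbb S$, no algorithm decides whether a simplicial map to $\mathbb S$ from a subcomplex of a finite 4-dimensional simplicial complex extends continuously to the whole complex.

Replacing the subcomplex by its 3-skeleton does not change the answer, since a map can be redefined inside top-dimensional simplices. After this replacement, attach the simplicial mapping cylinder of the given map. The map extends exactly when the resulting complex retracts to $\mathbb S$. So the following problem is undecidable: *given a finite complex $X\supset\mathbb S$ of dimension at most 4, is $\mathbb S$ a retract of $X$?*

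Suppose that an algorithm as in (b) exists. We use it to decide this problem.

**1) Step one: the test.** Fix a rational piecewise linear homeomorphism $f$ from $\mathbb S$ onto the boundary of a convex polytope in $\mathbb R^3$ that contains the unit ball.

Since $d\ge9$, we can embed $X$ in $\mathbb P$ with rational vertices on the moment curve. Compute a rational triangulation of $\mathbb P$ in which subdivisions of $X$ and $\mathbb S$ are full subcomplexes. Let $\chi_X$ and $\chi_{\mathbb S}$ be the piecewise linear functions equal to 1 at the vertices of the respective subcomplex and to 0 at all other vertices. The polyhedra
$$V_{\mathbb S}=\{\chi_{\mathbb S}\ge\tfrac12\}\subset V_X=\{\chi_X\ge\tfrac12\}$$
deformation retract to $\mathbb S$ and $X$.

Let $w_0$ be piecewise linear, equal to $f$ at the vertices of $\mathbb S$ and to 0 at the others. On $V_{\mathbb S}$, it equals $\chi_{\mathbb S}$ times a value of $f$, so it does not vanish there. Put
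$$w=(2\chi_{\mathbb S}-1)_+\,w_0,\qquad a=(2\chi_X-1)_+,\qquad H_0=\operatorname{diag}([w]_\times,\ a,\ I_{n-3}).$$
Then $w=f$ on $\mathbb S$, and $a=1$ on $X$.

Compute an integer $\Lambda\ge1+\max\{\sup\|H_0\|,\operatorname{Lip}H_0\}$ and set $\varepsilon=1/(4\Lambda)$. The supposed algorithm yields a rational $\delta$ with $0<\delta<\min\{\varepsilon,\delta_n(\varepsilon)\}$. Take a rational triangulation of $\mathbb P$ with simplices of diameter at most $\delta$. Ask whether there are real $(n+1)\times n$ matrices $C(j)$ and $n\times(n+1)$ matrices $B(j)$, indexed by its vertices, with
$$\|C(j)B(l)-H_0(j)\|\le\tfrac14\quad\text{for all }j,l\text{ in a common simplex}.\tag{A.5}$$
This question is decidable by Tarski's theorem on the first-order theory of the reals. We show that (A.5) is solvable exactly when $\mathbb S$ is a retract of $X$.

**2) Step two: a retraction gives a solution.** Compose the retractions $V_X\to X\to\mathbb S$ with $f/|f|$. The result agrees with $w_0/|w_0|$ on $\mathbb S$, so the two maps are homotopic on $V_{\mathbb S}$. Hence $w_0/|w_0|$ extends from $V_{\mathbb S}$ to a map $G:V_X\to S^2$. By (F3), take $G$ Lipschitz, and extend it to a Lipschitz map $\mathbb P\to\mathbb R^3$. Set
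$$C_0=\operatorname{diag}\left(\begin{bmatrix}[w]_\times\\aG^\top\end{bmatrix},\ I_{n-3}\right),\qquad B_0=\operatorname{diag}\left(\begin{bmatrix}I_3-GG^\top&G\end{bmatrix},\ I_{n-3}\right).$$
We have $w\times G=0$ everywhere, and $|G|=1$ wherever $a\ne0$. Therefore $C_0B_0=H_0$.

For $\eta>0$, the square matrix
$$H=\begin{bmatrix}C_0\\\eta I_n\end{bmatrix}\begin{bmatrix}B_0&\eta I_n\end{bmatrix}=\begin{bmatrix}H_0&\eta C_0\\\eta B_0&\eta^2I_n\end{bmatrix}$$
has size $2n+1$ and rank exactly $n$ everywhere. For small $\eta$, its norm and its Lipschitz constant are at most $\Lambda$. So $\Sigma_{H/\Lambda}\in\mathcal C_n$. Neither $G$ nor $\eta$ has to be computed.

Since $\delta<\delta_n(\varepsilon)$, some $n$-state model satisfies (A.4) for $H/\Lambda$. The first $n+1$ rows of $\Lambda\hat C$ and the first $n+1$ columns of $\hat B$ solve (A.5).

**3) Step three: a solution gives a retraction.** Linear interpolation gives continuous $C,B$ with
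$$\|CB-H_0\|\le\tfrac14+\Lambda\delta\le\tfrac12.$$
Split $C$ into row blocks $C_1,C_2,C_3$, following $H_0$.

On $\mathbb P$, the last diagonal block of $CB$ is invertible. So $\ker C_3$ is a rank-3 bundle (all of $\mathbb R^3$ if $n=3$). Choose a continuous frame $T$ of it.

On $X$, the lower right block of $CB$ of size $n-2$ is within $\frac12$ of the identity. So the row $C_2$ is independent of the rows of $C_3$, and $g=(C_2T)^\top:X\to\mathbb R^3$ does not vanish.

On $\mathbb S$, the compression of $H_0$ to $f^\perp\oplus\mathbb R^{n-2}$ has all singular values at least 1. Hence $C$, followed by projection onto this $n$-dimensional space, is invertible. It follows that $C_1T$, followed by projection onto $f^\perp$, maps $g^\perp$ isomorphically onto $f^\perp$. By (F2), $g/|g|$ has degree $\pm1$ on $\mathbb S$.

Identify $S^2$ with $\mathbb S$ so that this degree is $+1$. We obtain a map $X\to\mathbb S$ whose restriction to $\mathbb S$ is homotopic to the identity. Homotopy extension turns it into a retraction.

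The test therefore decides an undecidable problem, which is a contradiction. ∎

### A.6 Proof of Theorem 3

If $n=1$, then (1) says that $R$ is $K$-Lipschitz, and we take $U=1$. If $d=1$, take the points $0,\delta,2\delta,\dots$ of $[0,1]$. Using (1), rotate the factor at each point to align it with the already rotated factor at the preceding point. Align the factor at every other point with that at a nearest grid point.

In both cases, (3) holds with $K\delta$ in place of $\varepsilon$. Lemma 2 gives $\delta_n(\varepsilon)\ge c\varepsilon$.

For the converse, let $q_1$ denote the first coordinate of $q$, and take
$$A=0,\qquad C(q)=\tfrac12\operatorname{diag}\big(I_n,\ [\,q_1\ \ {-1}\,]\big),\qquad B(q)=\tfrac12\operatorname{diag}\big(I_n,\ [\,1\ \ q_1\,]^\top\big).$$
Then $C(q)B(r)=\frac14\operatorname{diag}(I_n,\ q_1-r_1)$, and the plant belongs to $\mathcal C_n$. For $q-r=\delta e_1$, this matrix is at distance $\delta/4$ from the matrices of rank at most $n$. Every $n$-state model therefore has $E_\delta\ge\delta/4$. ∎

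### A.7 Proof of Theorem 4

Let $d=2$, and use the configuration of step three of Appendix A.4, with $N$ now an arbitrary multiple of 20. By Lemma 4, $\min_\gamma|v|\ge b$ for a constant $b>0$ independent of $N$. Put $\varepsilon_0=b/8$. Since $E_\delta$ is nondecreasing in $\delta$, we may assume $\delta\le\varepsilon_0$.

If a frozen-equivalent two-state model had $E_\delta\le\varepsilon_0$, Lemma 5 would give $\delta\le KN^{-2}$. This fails for large $N$.

For $d>2$, let $v$ depend only on the first two coordinates, and restrict the model to the face on which the other coordinates vanish. ∎
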